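# Community Detection under Unobserved Confounding by Pairwise Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pairwise covariates-adjusted block model (PCABM), an edge rate is the product of a community effect and a covariate effect. Its theory requires covariates that are observed and independent of the communities. We ask what can be recovered when they are neither. The covariate effect is an arbitrary unknown bounded matrix, and the label probabilities may depend on it in any way that keeps them away from zero. We prove a unique factorization theorem, which identifies the communities up to a finite list. We find the optimal length of this list and attain it in polynomial time. We then show that, at average degree of order $\varphi_n$, all but a fraction $O(\varphi_n^{-2}\log\varphi_n)$ of the nodes can be classified. Under strong confounding this is the minimax rate. More generally, an explicit condition decides whether the optimal error is exponentially small or equal to $\varphi_n^{-2+o(1)}$. For two symmetric communities, the condition compares the product of two confounding strengths with the strength of the communities.

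## 1 Introduction

A tie in a network usually has several causes, and community membership is only one of them. The stochastic block model (SBM) ignores the others. Its degree-corrected version summarizes them by one number per node. In both models, the optimal fraction of misclassified nodes decays exponentially with the average degree (Zhang and Zhou, 2016; Gao et al., 2018).

Huang, Sun and Feng (2018) introduced the PCABM, which multiplies the block rates by a covariate effect $\exp(\mathbf z_{ij}^\top\boldsymbol\gamma)$. Their theory treats covariates that are observed, i.i.d., and independent of the labels. They distinguish this setting from confounding, where covariates and labels are dependent. In their school friendship data, ethnic communities emerge after adjusting for school, grade and other covariates, while the unadjusted methods miss them. Suppose that those covariates had not been recorded, and that the ethnic composition varied with them. Could the communities still be found, and how accurately?

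Earlier work either observes the additional variables or restricts their effect. Hehir et al. (2022) and Kitamura and Laage (2024) combine latent blocks with observed nodal covariates. Esmaeili and Nosratinia (2023) obtain exact recovery conditions in a block model with an auxiliary latent label. Péché and Perchet (2020) add an unobserved geometric graph with a Gaussian kernel, independent of the communities, and give regimes in which the second eigenvector remains informative. Semirandom models allow unstructured perturbations that reinforce the communities (Feige and Kilian, 2001; Bhaskara et al., 2024). We know of no published guarantee for an unobserved effect that may have full rank, dominate the community effect, and be correlated with the labels.

In this work we allow all three, under the overlap assumption of observational studies (Rosenbaum and Rubin, 1983). First, we show that the partitions which act multiplicatively on a network decompose uniquely into primes. The hidden covariates may contain a copy of the block structure, so an estimator must be allowed to return a list, as in Balcan et al. (2008). We determine the shortest possible list. Second, we give a polynomial-time estimator with error $O(\varphi_n^{-2}\log\varphi_n)$. Third, we locate the exact amount of confounding at which exponential accuracy is lost, and prove a matching lower bound under strong confounding.

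Section 2 defines the model. Section 3 treats identification, Section 4 the list estimate, and Section 5 the error rates. Section 6 discusses limitations. The proofs are in the Supplementary Materials.

We write $[n]=\{1,\dots,n\}$, $\circ$ for the entrywise product, and $\otimes$ for the Kronecker product. The $k$th row of $B$ is $B_{k\cdot}$, and its extreme entries are $B_{\max}$ and $B_{\min}$. The essential supremum of $u$ minus its essential infimum is $\operatorname{osc}u$. For positive vectors, $d_H(x,y)=\operatorname{osc}_l\log(x_l/y_l)$ is Hilbert's projective distance. The letter $C$ denotes a positive constant that does not depend on $n$ and may change between uses.

## 2 Block Model with Unobserved Pairwise Confounders

Fix $K\ge2$, a symmetric $K\times K$ matrix $B$ with positive entries, and constants $R\ge1$ and $0<\eta<1/K$. The labels $c_1,\dots,c_n$ are independent, with $\Pr(c_i=k)=p_{ik}$. Given the labels, the symmetric adjacency matrix has zero diagonal and independent entries
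$$A_{ij}\sim\mathrm{Poisson}(\rho_n\,w_{ij}B_{c_ic_j}),\qquad i<j .$$
Only $A$ is observed. We treat $B,R,\eta,\rho_n$ as known, and the arrays $w$ and $p$ as unknown.

**Condition 1.** The matrix $w$ is symmetric, with entries in $[1,R]$.

**Condition 2 (overlap).** $p_{ik}\ge\eta$ for all $i$ and $k$.

**Condition 3.** $B$ is *separated*: no two of its rows are proportional.

**Condition 4.** $\varphi_n=n\rho_n$ satisfies $\varphi_n\to\infty$ and $\varphi_n\le\sqrt n/\log n$.

Let $\mathcal M_n$ be the set of pairs $(w,p)$ satisfying Conditions 1 and 2. "With high probability" means with probability tending to one uniformly over $\mathcal M_n$.

**Remark 1.** Conditionally on bounded covariates, a PCABM has this form, with $w_{ij}\propto\exp(\mathbf z_{ij}^\top\boldsymbol\gamma)$ and $p_{ik}=\pi_k$. Confounding is expressed by letting $p_{ik}$ vary with $i$. For example, $\mathbf z_{ij}$ may be a function of hidden attributes $x_i,x_j$, with $p_{ik}=\Pr(c_i=k\mid x_i)$. We assume no smoothness or low rank.

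**Remark 2.** Conditions 2 and 3 cannot be dropped when $R$ is large. Without overlap, $w$ can cancel the community effect. If $B_{k\cdot}=sB_{l\cdot}$ and $w_{ij}=\theta_i\theta_j$, then nodes with $(c_i,\theta_i)=(k,1)$ and $(l,s)$ have the same edge rates.

The loss of a labeling $\tau$ is
$$\ell(\tau,c)=n^{-1}\min_\sigma\#\{i:\sigma(\tau_i)\ne c_i\},$$
where $\sigma$ ranges over permutations of $[K]$. The loss $\ell(\mathcal L,c)$ of a list $\mathcal L$ is the smallest loss of its members.

## 3 Identification of the Communities

We begin with the population problem. Let $U$ be a symmetric kernel on a probability space, bounded away from zero and infinity. Relations between functions or σ-fields are understood up to null sets.

A labeling $c$ of the space with finitely many classes, at least two, is a *factor* of $U$ with separated matrix $B$ if, for some σ-field $\mathcal G$ and some $\eta>0$,
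$$U(x,y)=B_{c(x)c(y)}W(x,y),\quad W\text{ is }\mathcal G\otimes\mathcal G\text{-measurable},\quad \Pr(c=k\mid\mathcal G)\ge\eta\ \text{ for all }k. \tag{1}$$
We call $\mathcal G$ a *complement* of $c$, and identify factors that give the same partition.

Two matrices are *equivalent* if they agree up to a scalar and a relabeling. A separated matrix of order at least two is *prime* if it is not equivalent to a Kronecker product of two smaller symmetric positive matrices. A factor is prime if its matrix is prime.

**Theorem 1 (Unique factorization).**

(a) *A factor determines its matrix up to a scalar.*

(b) *If $c^1,\dots,c^s$ are distinct prime factors with matrices $B^1,\dots,B^s$, then $(c^1,\dots,c^s)$ is a factor with matrix $B^1\otimes\dots\otimes B^s$.*

(c) *Every factor arises in this way from exactly one set of prime factors.*

This is an analogue, for positive kernels, of the unique factorization of connected nonbipartite graphs under the direct product (McKenzie, 1971).

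Apply Theorem 1 to the kernel $B$ on $[K]$. It shows that $B$ is equivalent to a unique product $\bigotimes_rB_r^{\otimes m_r}$ of inequivalent primes. Put $\Delta_r=\operatorname{osc}\log B_r$ and
$$L(B,R)=\max\Big\{\prod_r\binom{m_r+k_r}{m_r}:\ k_r\in\{0,1,2,\dots\},\ \sum_rk_r\Delta_r\le\log R\Big\}. \tag{2}$$

**Corollary 1.** *If (1) holds with $1\le W\le R$, then $U$ has at most $L(B,R)$ factors with matrix $B$. Two distinct factors with $K$ classes and overlap constant $\eta$ disagree with probability at least $\eta$ under every relabeling.*

**Remark 3.** For prime $B$,
$$L(B,R)=1+\Big\lfloor\frac{\log R}{\log(B_{\max}/B_{\min})}\Big\rfloor .$$
This covers every planted partition matrix, since a Kronecker product of two nonconstant positive matrices has at least three distinct entries. In general, a competing factor with matrix $B$ exists only if $W$ itself has a prime component of $B$ as a factor. A large or correlated covariate effect alone causes no ambiguity.

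## 4 List Estimate for Community Labels

Huang, Sun and Feng divide the adjacency matrix by the covariate effect and look for communities. We divide by the effect of a proposed labeling, and check whether its classes overlap in what remains.

For a symmetric square-integrable kernel $N$, let $N^2(x,y)=\int N(x,z)N(z,y)\,dz$ and
$$G_N(x,y)=\exp\{-\|N^2(x,\cdot)-N^2(y,\cdot)\|_2^2\}.$$
For a labeling $\tau$ and weights $0\le f\le1/\eta$, define the *imbalance*
$$I(N,\tau,f)=\sum_k\iint g_k(x)g_k(y)G_N(x,y)\,dx\,dy,\qquad g_k=f\,\mathbf 1(\tau=k)-1 .$$
This is a sum of squared maximum mean discrepancies (Gretton et al., 2012), and it is convex in $f$.

We regard matrices as kernels on $[n]$ with the uniform measure. The kernel $U(x,y)/B_{\tau(x)\tau(y)}$ is written $U/B_\tau$. The *nearest row* to $y\in\mathbb R^K$ is an index $k$ minimizing $d_H(y,B_{k\cdot})$, chosen arbitrarily if $y$ is not positive.

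**Algorithm 1 (List estimate).** Set $\epsilon=\max\{\varphi_n^{-1/4},(\log n)^{-1/4}\}$ and $s=\lceil\epsilon^{-2}\rceil$.

1. Replace positive entries of $A$ by one. Delete all edges at nodes of degree above $2RB_{\max}\varphi_n$, and divide by $\rho_n$. Let $\hat P$ be the part of this matrix with eigenvalues above $\epsilon n$ in absolute value.
2. Draw nodes $J_1,\dots,J_s$ independently and uniformly. For each $g\in\{0,\dots,K\}^s$, form a candidate $\tau$ by letting $\tau_i$ be the nearest row to
$$y_i=\Big(\frac1{\eta s}\sum_{t:\,g_t=l}\hat P_{iJ_t}\Big)_{l\in[K]} .$$
3. Retain the candidates with $\min_fI(\hat P/B_\tau,\tau,f)\le\epsilon^{1/2}$.
4. Return a maximal set of retained candidates with pairwise loss above $\eta/2$.

Step 1 is singular value thresholding (Chatterjee, 2015), and step 2 is exhaustive sampling (Arora et al., 1999). There are $n^{o(1)}$ candidates, each tested by a convex quadratic program, so the running time is polynomial.

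**Theorem 2 (Optimal list length).** *Assume Conditions 1–4, and let $L=L(B,R)$.*

(a) *With high probability, Algorithm 1 returns at most $L$ labelings, one of which agrees with $c$ on all but $o(n)$ nodes after a relabeling that preserves $B$.*

(b) *Every estimator $\mathcal L$ that returns at most $L'$ labelings satisfies*
$$\inf_{\mathcal M_n}\Pr\{\ell(\mathcal L,c)\le1/5\}\le L'/L+o(1).$$

The members of the list are well separated. Hence the true labels of any diverging number of random nodes suffice to select the right one.

## 5 Error Rates

### 5.1 Refinement by Balancing

In the SBM, a consistent labeling is improved by counting each node's edges into each estimated community. Under confounding these counts are biased, and the bias varies from node to node. Weighting neighbor $j$ by $1/p_{jc_j}$ would remove the bias, but $p$ is unknown.

We instead seek weights under which almost no node has a ratio of counts more extreme than the rows of $B$ allow. If many nodes were biased in one direction, overlap would give a fixed share of them the label that is already most extreme in that direction. Those nodes would then be visible. The requirement is a system of linear inequalities, which we solve by the perceptron method (Novikoff, 1962).

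Define
$$t=\tfrac15\min_{k\ne l}d_H(B_{k\cdot},B_{l\cdot}),\qquad \theta_{lm}=e^t\max_k\frac{B_{kl}}{B_{km}},\qquad N_0=\Big\lceil C_0\,\frac{n\log\varphi_n}{\varphi_n^2}\Big\rceil .$$
The constants $C_0$ and $T$ depend only on $(B,R,\eta)$ and are chosen in Section A.4.

**Algorithm 2 (Balanced refinement).** Assign each edge of $A$ independently and uniformly to one of the networks $A^{(0)},\dots,A^{(2T)}$. Put $\rho'=\rho_n/(2T+1)$. Run Algorithm 1 on $A^{(0)}$ with rate $\rho'$. For each output $\tau$, start from $\hat f=0\in\mathbb R^n$ and repeat the following for $r=1,\dots,T$.

1. Compute $\hat y_{il}=(n\rho')^{-1}\sum_{j:\tau_j=l}A^{(2r-1)}_{ij}\hat f_j$. For $l\ne m$, say that $i$ *violates* $(l,m)$ if $\theta_{lm}\hat y_{im}-\hat y_{il}<2$.
2. If every pair has fewer than $N_0$ violators, label each node $i$ by the nearest row to $\hat y_i$, and stop.
3. Otherwise, choose a pair $(l,m)$ and a set $S$ of $N_0$ of its violators. With $\chi^{lm}_j=\theta_{lm}\mathbf 1(\tau_j=m)-\mathbf 1(\tau_j=l)$, update
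$$\hat f_j\leftarrow\hat f_j+\frac{\chi_j^{lm}}{N_0\rho'}\sum_{i\in S}A_{ij}^{(2r)} .$$

If the loop does not stop, keep $\tau$.

**Theorem 3.** *Under Conditions 1–4, with high probability Algorithm 2 returns a list $\mathcal L$ of at most $L(B,R)$ labelings with*
$$\ell(\mathcal L,c)\le C\,\frac{\log\varphi_n}{\varphi_n^{2}} .$$

**Remark 4.** The individual weights are not estimated well; most entries of $\hat f$ are zero. Only their sums over neighborhoods matter. These sums count two-step paths to $S$, and a node has of order $|S|\varphi_n^2/n$ such paths. The same count governs lopsided bipartite block models (Feldman et al., 2015; Florescu and Perkins, 2016).

### 5.2 Masking and the Phase Transition

Let $\Pi=\eta\mathbf 1\mathbf 1^\top+(1-K\eta)I_K$. Its rows are the extreme label distributions allowed by Condition 2. We say that $(B,R,\eta)$ permits *masking* if there are labels $k\ne l$, a probability vector $\alpha$ on $[K]$, and vectors $\omega,\omega'\in[1,R]^K$ such that
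$$B_{k\cdot}\circ\Pi(\alpha\circ\omega)=B_{l\cdot}\circ\Pi(\alpha\circ\omega'). \tag{3}$$
The masking is *one-sided* if $\omega'$ can be taken constant.

To interpret (3), let $\alpha$ be the law of a hidden attribute. Let $\omega$ and $\omega'$ be the affinities of two nodes for the values of that attribute. The two nodes belong to different communities, but have the same expected number of edges into every community.

**Theorem 4.** *Assume Conditions 1–4.*

(a) *If masking is not permitted, a polynomial-time estimator returns, with high probability, at most $L(B,R)$ labelings with $\ell(\mathcal L,c)\le e^{-\varphi_n/C}$.*

(b) *If masking is permitted, then for each fixed $L'$ there is $C$ such that, for large $n$, every estimator that returns at most $L'$ labelings satisfies*
$$\sup_{\mathcal M_n}\Pr\Big\{\ell(\mathcal L,c)\ge\frac1{C\varphi_n^2}\Big\}\ge\frac12 .$$

(c) *If one-sided masking is permitted, (b) holds with $\log\varphi_n/(C\varphi_n^2)$ in place of $1/(C\varphi_n^2)$.*

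Every $B$ permits one-sided masking when $\eta$ is small and $R$ is large. To see this, take $\alpha$ uniform, $\omega'=\mathbf 1$, and $\omega=\Pi^{-1}(B_{lm}/B_{km})_m$, which is positive for small $\eta$. Then rescale both vectors into $[1,R]^K$. In this regime, Theorems 3 and 4 show that the minimax rate is $\varphi_n^{-2}\log\varphi_n$.

Without masking, the list contains the exact partition with high probability once $\varphi_n\ge C\log n$. With masking, no list of bounded length can guarantee this, even at $\varphi_n=\sqrt n/\log n$.

**Corollary 2.** *Let $B=\left(\begin{smallmatrix}a&b\\ b&a\end{smallmatrix}\right)$ with $a>b$. The minimax list error is at most $e^{-\varphi_n/C}$ if*
$$(1-2\eta)\,\frac{R-1}{R+1}<\frac{a-b}{a+b}, \tag{4}$$
*and is $\varphi_n^{-2+o(1)}$ otherwise. If (4) fails even with $\sqrt R$ in place of $R$, the error has exact order $\varphi_n^{-2}\log\varphi_n$.*

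The left side of (4) multiplies the confounder's association with the labels by its association with the edges. It plays the role of the Cornfield conditions in epidemiology (see Ding and VanderWeele, 2016). For $a/b=2$ and $\eta=1/4$, exponential accuracy is lost exactly at $R=5$.

## 6 Discussion

In a multiplicative block model, overlap identifies the communities up to a list of known length, even when the confounders are unobserved. Weak confounding leaves the error exponentially small. Past the masking threshold, the error is of order $\varphi_n^{-2}$ up to a logarithm.

Some questions remain open. When masking is permitted but one-sided masking is not, our bounds differ by a factor $\log\varphi_n$. We have not studied adaptation to unknown $B$, although Theorem 1(a) shows that a factor determines its matrix. Finally, our analysis of Algorithm 1 uses compactness and gives no finite-sample constants. We have not tested either algorithm numerically.

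---

# Supplementary Materials

Sections A.1 and A.2 prove Theorems 1 and 2. Section A.3 gives a uniform form of overlap, which Section A.4 uses to prove Theorem 3. Section A.5 proves Theorem 4 and Corollary 2. We write $\rho=\rho_n$ and $\varphi=\varphi_n$.

## A Proofs

For a bounded symmetric kernel $N$, let $\sigma(N)$ be the σ-field generated by its eigenfunctions with nonzero eigenvalue. These eigenfunctions are bounded. By the spectral theorem, $N$ is $\sigma(N)\otimes\sigma(N)$-measurable. If $N$ is $\mathcal G\otimes\mathcal G$-measurable, then $\sigma(N)\subseteq\mathcal G$.

### A.1 Proofs of Theorem 1 and Corollary 1

Let $c$ satisfy (1). Every $\mathcal G$-event of positive probability meets each class of $c$ in positive probability. The same holds for $\mathcal G\otimes\mathcal G$-events and the sets $\{c(x)=k,c(y)=l\}$. Hence the essential supremum of $U$ on such a set is $B_{kl}\operatorname{ess\,sup}W$, which proves (a). Also, for bounded $\mathcal G$-measurable $g$,
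$$\operatorname{osc}\{u(c)+g\}=\operatorname{osc}u(c)+\operatorname{osc}g, \tag{A.1}$$
and likewise for functions of two variables.

**Lemma A.1.** *If $c,c'$ are distinct prime factors with complements $\mathcal G,\mathcal G'$, then $c$ is $\mathcal G'$-measurable and $c'$ is $\mathcal G$-measurable.*

*Proof.* Let $\mathcal H$ consist of the functions $\int\log U(\cdot,y)f(y)\,dy$, with $f$ bounded and of mean zero. We take these functions modulo constants, with norm $\|\cdot\|=\operatorname{osc}$. Let $H_c$ be the span of the functions $\log B_{c(\cdot)k}-\log B_{c(\cdot)l}$. Since $B$ is separated, $H_c$ generates the partition $c$.

Put $f_k=\mathbf 1(c=k)/\Pr(c=k\mid\mathcal G)$. Then $E(f_k-f_l\mid\mathcal G)=0$, so the choice $f=f_k-f_l$ shows that $H_c\subseteq\mathcal H$. By (1), every $u\in\mathcal H$ is the sum of some $Qu\in H_c$ and a $\mathcal G$-measurable function. By (A.1), this decomposition is unique. Thus $Q$ is a linear projection onto $H_c$, and
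$$\|u\|=\|Qu\|+\|u-Qu\| .$$
Define $H_{c'}$ and $Q'$ in the same way.

The next step is the classical argument that projections with this property commute (Cunningham, 1960). For $h\in H_c$, put $u=Q'h$ and $v=h-u$. Then
$$\|h\|=\|u\|+\|v\|\ge\|Qu\|+\|u-Qu\|+\|Qv\|\ge\|h\|+\|u-Qu\| .$$
So $u\in H_c\cap H_{c'}$, and $v$ is a $\mathcal G'$-measurable member of $H_c$.

Let $a$ be the partition generated by $H_c\cap H_{c'}$. We have shown that $c=(a,b)$ for some $\mathcal G'$-measurable partition $b$. By symmetry, $c'=(a,b')$ with $b'$ being $\mathcal G$-measurable. By overlap, all combinations of values of $a,b,b'$ have positive probability.

Write $U=B'_{c'c'}W'$ and fix a value $z$ of $b'$. Consider the set where $(a,b,b')$ equals $(i,j,z)$ at $x$ and $(i',j',z)$ at $y$. Computing the essential supremum of $U$ on this set from each factorization gives
$$B_{(i,j),(i',j')}\operatorname*{ess\,sup}_{b'(x)=b'(y)=z}W=B'_{(i,z),(i',z)}\operatorname*{ess\,sup}_{b(x)=j,\ b(y)=j'}W' .$$
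So $B$ is a Kronecker product along $(a,b)$. Similarly, $B'$ is one along $(a,b')$. If $a$ were nontrivial, primality would make $b$ and $b'$ trivial, and then $c=c'$. Therefore $c=b$ and $c'=b'$. ∎

*Proof of (b).* Let $c^r$ have complement $\mathcal G_r$ and overlap constant $\eta_r$. Put $V=U/\prod_rB^r_{c^rc^r}$. By Lemma A.1, $\mathcal G_r$ contains $\sigma(V)$ and makes each $c^q$, $q\ne r$, measurable. The tower property gives
$$\Pr\{c^r=k\mid\sigma(V),c^1,\dots,c^{r-1}\}\ge\eta_r .$$
Thus (1) holds for the joint labeling, with complement $\sigma(V)$ and constant $\prod_r\eta_r$. Its matrix is separated, because a Kronecker product is separated exactly when its components are.

*Proof of (c).* By induction on its order, the matrix of a factor $c$ is equivalent to a product of primes. Each corresponding coordinate of $c$ is a prime factor. Its complement is generated by $\mathcal G$ and the other coordinates, and its overlap constant is still at least $\eta$. By (b), no other prime factor is a function of $c$. This gives uniqueness. ∎

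*Proof of Corollary 1.* Suppose that, besides the coordinates of $c$, there are $k_r$ prime factors with matrix equivalent to $B_r$. Part (b) and (A.1) give
$$\textstyle\sum_rk_r\Delta_r\le\operatorname{osc}\log W\le\log R .$$
By (c), a factor with matrix $B$ is specified by choosing $m_r$ prime factors of each type. This gives the bound (2).

If $c\ne c'$ both have $K$ classes, some prime coordinate $a$ of $c$ is not a coordinate of $c'$. By Lemma A.1, $c'$ is measurable with respect to the complement of $a$. Any prediction of $a$ from $c'$ is therefore wrong with probability at least $\eta$. ∎

### A.2 Proof of Theorem 2

In this section, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_2$ are the operator and $L^2$ norms of kernels. For matrices, they are the spectral and Frobenius norms divided by $n$. Multiplying a kernel by a bounded function of $(\tau(x),\tau(y))$ increases its operator norm by at most a constant factor, as one sees by splitting it into blocks.

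**Lemma A.2.** *For weights in $[0,1/\eta]$,*
$$|I(N,\tau,f)-I(\tilde N,\tilde\tau,\tilde f)|\le C\big\{\|N-\tilde N\|_{\rm op}(\|N\|_2+\|\tilde N\|_2)+\Pr(\tau\ne\tilde\tau)+\|f-\tilde f\|_1\big\}.$$
*If $N$ is bounded and $I(N,\tau,f)=0$, then $\Pr\{\tau=k\mid\sigma(N)\}\ge\eta$ for all $k$.*

*Proof.* The first claim follows from $0\le G_N\le1$, the Lipschitz continuity of $e^{-x^2}$, and the identity $N^2-\tilde N^2=N(N-\tilde N)+(N-\tilde N)\tilde N$.

For the second, put $\Gamma_x=N^2(x,\cdot)$. Expanding the exponential gives
$$I(N,\tau,f)=\sum_k\sum_{m\ge0}\frac{2^m}{m!}\Big\|\int g_k(x)e^{-\|\Gamma_x\|^2}\Gamma_x^{\otimes m}\,dx\Big\|^2 .$$
An eigenpair $(\lambda,\phi)$ of $N$ satisfies $\langle\Gamma_x,\phi\rangle=\lambda^2\phi(x)$. So if $I=0$, then $g_ke^{-\|\Gamma\|^2}$ is orthogonal to every polynomial in the eigenfunctions that generate $\sigma(N)$. These polynomials are dense in $L^2(\sigma(N))$. The weight $e^{-\|\Gamma\|^2}$ is positive and $\sigma(N)$-measurable. Hence $E\{f\mathbf 1(\tau=k)\mid\sigma(N)\}=1$, and the claim follows from $f\le1/\eta$. ∎

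Put $P_{ij}=w_{ij}B_{c_ic_j}$, $f^*_j=1/p_{jc_j}$ and $\bar w_i=n^{-1}\sum_jw_{ij}\ge1$. By Hoeffding's inequality, with high probability,
$$\max_{i,l}\Big|\frac1n\sum_{j:c_j=l}w_{ij}f_j^*-\bar w_i\Big|\le C\sqrt{\frac{\log n}n}. \tag{A.2}$$
For each $k$, the variables $f_j^*\mathbf 1(c_j=k)-1$ are independent and centered, and $G_w$ is not random. So $E\,I(w,c,f^*)\le K/(\eta n)$, and with high probability
$$I(w,c,f^*)\le n^{-1/2}. \tag{A.3}$$

*Step 1: denoising.* We use Theorem 1.1 of Le et al. (2017). Let $Y$ be a graph with independent edges, and let $d=n\max_{ij}EY_{ij}$. With probability at least $1-1/n$, deleting all edges at any set of at most $10n/d$ nodes gives a graph $Y'$ for which $Y'-EY$ has spectral norm at most $C(\sqrt d+\sqrt{d'})$. Here $d'$ is the maximum degree of $Y'$.

Apply this to the binarized network, given $c$. By a Chernoff bound, the expected number of trimmed nodes is at most $ne^{-\varphi/C}$. Binarization changes each mean by $O(\rho^2)$. So with high probability, the matrix before thresholding is within $C(\varphi^{-1/2}+\rho+1/n)\le\epsilon/2$ of $P$ in operator norm. By Weyl's inequality, each retained eigenvalue is at most twice the corresponding eigenvalue of $P$ in absolute value. Thus
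$$\|\hat P-P\|_{\rm op}\le2\epsilon,\qquad\|\hat P\|_2\le2\|P\|_2 . \tag{A.4}$$

*Step 2: a good candidate is retained.* Independently for each $t$, set $g_t=c_{J_t}$ with probability $\eta f^*_{J_t}$, and $g_t=0$ otherwise. The algorithm tries this $g$. Given $(A,c)$, the entry $y_{il}$ has mean $n^{-1}\sum_{j:c_j=l}\hat P_{ij}f_j^*$. The variances of all entries sum to at most $n\|\hat P\|_2^2/(\eta^2s)$. By (A.2) and (A.4),
$$E\Big\{\frac1n\sum_i\|y_i-\bar w_iB_{c_i\cdot}\|^2\ \Big|\ A,c\Big\}\le C\epsilon^2 .$$
Since $B$ is separated, each misclassified node contributes at least a constant to the sum. With high probability, this candidate $\tau$ therefore has at most $\epsilon^{3/2}n$ errors. Then $\|P/B_\tau-w\|_2\le C\epsilon^{3/4}$. Lemma A.2, (A.3) and (A.4) give $I(\hat P/B_\tau,\tau,f^*)\le C\epsilon^{3/4}$, so $\tau$ is retained.

*Step 3: limits of retained candidates.* Take any sequence of parameters and outcomes satisfying (A.3), (A.4) and the conclusion of Step 2. For each, choose retained candidates $\tau^1,\dots,\tau^m$, with $m$ fixed, and their minimizing weights $f^1,\dots,f^m$. We construct a limit by the spectral method of Szegedy (2011).

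Order the eigenpairs $(\lambda_{nj},\phi_{nj})$ of the kernel $w$ by decreasing modulus, padding with zeros. Then $|\lambda_{nj}|\le R/\sqrt j$ and $|\lambda_{nj}\phi_{nj}|\le R$. For a uniform node $i$, the vector
$$\big(i/n,\ c_i,\ f_i^*,\ (\tau_i^r,f_i^r)_{r\le m},\ (\lambda_{nj}\phi_{nj}(i))_{j\ge1}\big)$$
lies in a fixed compact metric space. Pass to a subsequence along which its law and every $\lambda_{nj}$ converge. By Skorokhod's theorem, realize these vectors on one probability space with almost sure convergence. Use the first coordinate to transfer $w$ to that space.

The term $\lambda_{nj}\phi_{nj}\otimes\phi_{nj}$ converges in $L^2$ if $\lim_n\lambda_{nj}\ne0$, and tends to zero otherwise. The sum of the terms beyond index $j$ has operator norm at most $R/\sqrt j$. So $w$ converges in operator norm. Its limit $W$ is also a weak $L^2$ limit, and hence $1\le W\le R$.

Keep the same symbols for the limiting labels and weights, and put $U=B_{cc}W$. Lemma A.2, (A.3), (A.4) and the retention rule give
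$$I(W,c,f^*)=0,\qquad I(U/B_{\tau^r},\tau^r,f^r)=0\quad(r\le m).$$
By the second part of that lemma, $c,\tau^1,\dots,\tau^m$ are factors of $U$ with matrix $B$ and overlap constant $\eta$.

*Step 4: proof of (a).* Distinct outputs have limits at loss at least $\eta/2$ from each other. If there were $L+1$ outputs along a subsequence, Step 3 would contradict Corollary 1.

By maximality, some output is within loss $\eta/2$ of the good candidate. By Corollary 1, each of its subsequential limits is a relabeling of $c$. By Theorem 1(a), this relabeling multiplies $B$ by a scalar, which must be one. Since the sequence in Step 3 was arbitrary, (a) follows.

*Step 5: proof of (b).* Take $(k_r)$ attaining (2), and scale each $B_r$ to have minimum entry one. Give every node $m_r+k_r$ independent uniform attributes of type $B_r$, for each $r$. Let the edge rate be a suitable constant times $\rho$ times the product of all attribute effects.

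Independently and uniformly, choose one of the $L$ ways to designate $m_r$ attributes of each type as the label. The remaining attributes define a matrix $w$ with entries in $[1,R]$. Given the choice and these remaining attributes, the model lies in $\mathcal M_n$, with $p_{ik}=1/K$.

The choice is independent of the attributes and of $A$. Different choices give labelings at loss at least $1/2-o_P(1)$ from each other. So with probability tending to one, no labeling is within $1/5$ of two of them. A list of length $L'$ thus succeeds with average probability at most $L'/L+o(1)$. ∎

### A.3 A Uniform Overlap Inequality

**Lemma A.3.** *Fix $G,\delta>0$. With high probability, for every $k$ and every $v=wg/n$ with $\|g\|_\infty\le G$,*
$$\#\{i:v_i\ge0\}\le\frac2\eta\,\#\{i:c_i=k,\ v_i>-\delta\}+C\log^2n .$$

*Proof.* We use Maurey's sampling argument. Draw $q=\lceil C\log n\rceil$ independent pairs $(j_r,z_r)$, where $j_r$ is uniform and $z_r\in\{-G,G\}$ has conditional mean $g_{j_r}$. Put $\tilde v_i=q^{-1}\sum_rz_rw_{ij_r}$. By Hoeffding's inequality, some outcome has $\|\tilde v-v\|_\infty<\delta/2$. The set $S=\{\tilde v>-\delta/2\}$ then satisfies
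$$\{v\ge0\}\subseteq S\subseteq\{v>-\delta\}.$$
All such sets belong to a nonrandom family of size at most $(2n)^q$. For each member, the probability that fewer than $\eta|S|/2$ of its nodes have label $k$ is at most $e^{-\eta|S|/8}$. A union bound over the members with $|S|\ge C\log^2n$ completes the proof. ∎

### A.4 Proof of Theorem 3

Given $c$, the split networks are independent and follow the model with rate $\rho'$. Condition on $c$ and $A^{(0)}$, and let $\tau$ be the output from Theorem 2(a). After a relabeling that preserves $B$, it has $o(n)$ errors. In this section we set the diagonal of $P$ to zero and write $\langle u,v\rangle=n^{-1}\sum_ju_jv_j$. Define
$$y_{il}(f)=\frac1n\sum_{j:\tau_j=l}P_{ij}f_j,\qquad u_{il}(f)=\frac1n\sum_{j:\tau_j=l}w_{ij}f_j,\qquad a_i^{lm}=(P_{ij}\chi_j^{lm})_j .$$
Uniformly in $i$ and in bounded $f$,
$$y_{il}(f)=B_{c_il}u_{il}(f)+o(1),\qquad\langle a_i^{lm},f\rangle=\theta_{lm}y_{im}(f)-y_{il}(f). \tag{A.5}$$
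Let $\bar\theta=\max_{l\ne m}\theta_{lm}$, which exceeds one because $\theta_{lm}\theta_{ml}>1$. The entries of $a_i^{lm}$ are bounded in absolute value by $M=\bar\theta RB_{\max}$.

By (A.2), $u_{il}(f^*)=\bar w_i+o(1)$. So for large $n$ and all $i$ and $l\ne m$,
$$\langle a_i^{lm},f^*\rangle\ge(e^t-1)B_{\min}-o(1)\ge\mu:=tB_{\min}. \tag{A.6}$$
Fix an integer $T>(6+M^2)/(\mu\eta)^2$.

Alongside $\hat f$, define a vector $f$ that starts at zero. At each update, it receives the conditional mean $N_0^{-1}\sum_{i\in S}a_i^{lm}$ of the increment of $\hat f$. Then $\|f\|_\infty\le TM$ throughout.

**Lemma A.4.** *For each $\kappa>0$ there is $C_0$ such that, with high probability, in every round that is executed, all but $o(N_0)$ nodes satisfy $\max_l|\hat y_{il}-y_{il}(f)|\le\kappa$.*

*Proof.* Constants $C$ in this proof do not depend on $C_0$. Put $\lambda=N_0\rho'$. By Condition 4, $\lambda\to0$ and $n\lambda/\log n\to\infty$.

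Consider one update, and put $D_j=\sum_{i\in S}A_{ij}^{(2r)}$. Given the past, $D_j$ is Poisson with mean at most $C\lambda$. Let $A'$ be the network used to compute $\hat y$ in a later round. The contribution of this update to $\hat y_{il}-y_{il}(f)$ is
$$\frac1{n\lambda}\sum_{j:\tau_j=l}P_{ij}\chi_j(D_j-ED_j)\ +\ \frac1{n\rho'\lambda}\sum_{j:\tau_j=l}(A'_{ij}-EA'_{ij})\chi_jD_j . \tag{A.7}$$
It suffices to bound each term by $\kappa/(2T)$ in absolute value.

The first term is a combination of independent centered Poisson edge counts. Its coefficients are $O(1/(n\lambda))$, and the counts have total mean $O(n\lambda)$. By a Chernoff bound, it exceeds $\kappa/(2T)$ in absolute value with probability at most $2e^{-n\lambda/C}$. A union bound covers all $i$ and $l$.

For the second term, we first show that with high probability
$$\textstyle\sum_j(e^{D_j}-1)\le Cn\lambda . \tag{A.8}$$
Each summand has mean and variance $O(\lambda)$. Those with $j\notin S$ are independent, so Chebyshev's inequality applies to their sum. Those with $j\in S$ have total mean $o(n\lambda)$, so Markov's inequality applies.

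Now condition on everything before $A'$, assume (A.8), and let $\Sigma$ be the second sum in (A.7). We have $e^{sx}-1-sx\le s^2(e^x-1)$ for $|s|\le1$ and $x\ge0$. Hence, for $|z|\le1/\bar\theta$,
$$\log Ee^{z\Sigma}\le C\rho'z^2\sum_j(e^{D_j}-1)\le Cz^2n\rho'\lambda .$$
So the second term exceeds $\kappa/(2T)$ in absolute value with probability at most $2\exp(-n\rho'\lambda/C)$. Since
$$n\rho'\lambda=nN_0\rho'^2\ge\frac{C_0\log\varphi}{(2T+1)^2},$$
this is at most $\varphi^{-3}$ when $C_0$ is large. By Markov's inequality, with high probability at most $n/\varphi^2=o(N_0)$ nodes are affected. ∎

Fix a small $\kappa$ with $(1+\bar\theta)\kappa\le1/2$, and work on the events of Lemmas A.3 and A.4.

*Step 1: the loop stops.* At an update, all but $o(N_0)$ nodes of $S$ satisfy $\langle a_i^{lm},f\rangle\le5/2$. For the others, this quantity is bounded by $TM^2$. So the increment $\bar a$ of $f$ satisfies $\langle\bar a,f\rangle\le3$.

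Each update therefore increases $\langle f,f\rangle$ by at most $6+M^2$. By (A.6), it increases $\langle f,f^*\rangle$ by at least $\mu$. After $T$ updates, the Cauchy–Schwarz inequality would give
$$T\mu\le\eta^{-1}\sqrt{T(6+M^2)},$$
contrary to the choice of $T$.

*Step 2: the final weights are balanced.* Write $y_{il}=y_{il}(f)$ and $u_{il}=u_{il}(f)$ for the final $f$. Call a node *good* if it violates no pair and satisfies the bound of Lemma A.4. At most $K^2N_0$ nodes are not good. A good node satisfies
$$\theta_{lm}y_{im}-y_{il}\ge1\qquad\text{for all }l\ne m. \tag{A.9}$$
Combining the inequalities for $(l,m)$ and $(m,l)$ gives $(\theta_{lm}\theta_{ml}-1)y_{im}\ge1$. In particular, $y_{im}\ge\bar\theta^{-2}$.

Fix $l\ne m$, and let $k$ attain the maximum in the definition of $\theta_{lm}$. Then $\theta_{lm}B_{km}=e^tB_{kl}$. By (A.5) and (A.9), every good node with $c_i=k$ has
$$v_i:=u_{il}-e^tu_{im}\le-\frac1{2B_{\max}} .$$
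Here $v=wg/n$ with $\|g\|_\infty\le e^tTM$. Lemma A.3 shows that $v_i\ge0$ for at most $2K^2N_0/\eta+C\log^2n$ nodes. By Condition 4, this number is $O(N_0)$.

*Step 3: classification.* All but $O(N_0)$ nodes are good and satisfy $u_{il}<e^tu_{im}$ for every $l\ne m$. For these nodes, (A.5) and the lower bound on $y_{im}$ give $d_H(y_i,B_{c_i\cdot})\le t+o(1)$. If $\kappa$ is small enough, then $d_H(\hat y_i,B_{c_i\cdot})\le2t$. Distinct rows of $B$ are at distance at least $5t$, so the nearest row is $c_i$. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

*Proof of (a).* For each $k$, let $\mathcal C_k\subset\mathbb R^{2K}$ be the set of points
$$\big(\Pi\alpha,\ B_{k\cdot}\circ\Pi(\alpha\circ\omega)\big),$$
where $\alpha$ is a probability vector and $\omega\in[1,R]^K$. These sets are compact. Since $\Pi$ is invertible, they are disjoint when masking is not permitted.

Split the edges at random into two halves, and run Algorithm 1 on the first. For each output $\tau$, let $\hat\pi$ be its vector of class proportions. Let $\hat y_{il}$ be $2/\varphi$ times the number of edges from $i$ to class $l$ in the second half. Assign $i$ to the set $\mathcal C_k$ nearest to $(\hat\pi,\hat y_i)$. Fixed finite nets of the sets suffice for this computation.

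By Condition 2, $p_{j\cdot}=\Pi q_j$ for probability vectors $q_j$. Put $\alpha=n^{-1}\sum_jq_j$. Then $n^{-1}\sum_jw_{ij}q_j=\alpha\circ\omega_i$ for some $\omega_i\in[1,R]^K$. For the output in Theorem 2(a), Hoeffding's inequality gives, with high probability and uniformly in $i$,
$$\hat\pi=\Pi\alpha+o(1),\qquad E(\hat y_i\mid c,\tau)=B_{c_i\cdot}\circ\Pi(\alpha\circ\omega_i)+o(1).$$
An error at $i$ thus requires a deviation of constant size in $\hat y_i$. This has probability at most $2Ke^{-\varphi/C}$. Markov's inequality proves (a).

*Proof of (b) and (c).* Fix a solution of (3), with $\omega'$ constant in case (c). Put $\omega_0=\omega'(1)$ and $\pi=\Pi\alpha$. We will choose $\delta\to0$ with $n\delta\to\infty$.

*Step 1: a prior.* Independently for each node, draw $h_i\sim\alpha$, and then draw $c_i$ from row $h_i$ of $\Pi$. Also draw an independent flag $\xi_i$, equal to $1$ or $2$ with probability $\delta$ each, and to $0$ otherwise. Define the symmetric matrix $w$ by
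$$w_{ij}=\begin{cases}\omega(h_j),&(\xi_i,\xi_j)=(1,0),\\ \omega'(h_j),&(\xi_i,\xi_j)=(2,0),\\ \omega_0,&\text{both flags zero or both nonzero.}\end{cases}$$
Given $(h,\xi)$, this model belongs to $\mathcal M_n$.

Let $F_i=\{\xi_i=1,c_i=k\}$. Let $F_i'=\{\xi_i=2,c_i=l\}$ in case (b), and $F'_i=\{\xi_i=0,c_i=l\}$ in case (c). Write $\mathbb P_i$ and $\mathbb P_i'$ for the laws of $(A,c_{-i})$ given $F_i$ and $F_i'$.

*Step 2: a divergence bound.* We claim that
$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_i')\le C_1(1+\delta\varphi^2). \tag{A.10}$$
Call a node *flagged* if its flag is nonzero. For each pair that avoids $i$ and has a flagged end, generate its count by thinning an independent Poisson variable of mean $\rho RB_{\max}$. Call $j\ne i$ *exposed* if it is flagged, or if one of these variables at $j$ is nonzero. The exposed set is independent of $(h,c)$, and its expected size is $O(n\delta\varphi)$.

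Enlarge the data by revealing $\xi_{-i}$, the exposed set, the attributes of the exposed nodes, and $h_i$. This can only increase the divergence. The attribute $h_i$ contributes at most $2\log(1/\eta)$. Apart from $h_i$ and row $i$ of $A$, the data have the same law under both hypotheses.

The network away from $i$ does not depend on the attributes of unexposed nodes. So these attributes remain independent, with laws $\Pr(h_j=\cdot\mid c_j)$. In particular, the entries of row $i$ are conditionally independent.

For exposed $j$, both laws of $A_{ij}$ are Poisson with means of order $\rho$. Their divergence is $O(\rho)$.

For unexposed $j$ with $c_j=m$, both laws are Poisson mixtures with rates in $[\rho/C,C\rho]$. By (3), they have the same mean, namely
$$\rho B_{km}\frac{\{\Pi(\alpha\circ\omega)\}_m}{\pi_m}=\rho B_{lm}\frac{\{\Pi(\alpha\circ\omega')\}_m}{\pi_m}.$$
Their masses at $0$ and $1$ therefore differ by $O(\rho^2)$. At $x\ge2$, both masses lie between $(\rho/C)^x/x!$ and $(C\rho)^x/x!$. So their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is $O(\rho^2)$.

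The total is $O(1+n\delta\varphi\rho+n\rho^2)$. Since $n\rho^2\le1$, this proves (A.10).

*Step 3: from a list to a test.* Add all relabelings to the list, so that it has at most $L''=K!L'$ members. Put $D=\kappa n\delta$, where $0<\kappa\le\eta/4$ is a constant. Suppose that, with probability above $1/2$ under the prior, some member has at most $D$ errors.

Let $\psi_i=1$ if some member gives node $i$ the label $k$ and has at most $D$ errors away from $i$. Otherwise let $\psi_i=0$. This test uses only $(A,c_{-i})$ and the estimator's randomness.

A member that triggers any test has at most $D+1$ errors. So we always have
$$\sum_i\mathbf 1(F_i')\psi_i\le L''(D+1).$$
When the list succeeds, $\sum_i\mathbf 1(F_i)\psi_i\ge\sum_i\mathbf 1(F_i)-D$. Moreover, $\sum_i\mathbf 1(F_i)=(1+o_P(1))n\delta\pi_k$, and $\pi_k\ge\eta$. For large $n$, it follows that
$$\frac1n\sum_i\mathbb P_i(\psi_i=1)\ge\frac13,\qquad\frac1n\sum_i\mathbb P'_i(\psi_i=1)\le\frac{2L''\kappa\delta}{\Pr(F_1')} .$$
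The divergence between Bernoulli laws with means $x$ and $y$ is at least $x\log(1/y)-\log2$. Applying data processing with a uniformly random $i$, and using (A.10), we obtain
$$C_1(1+\delta\varphi^2)\ge\frac13\log\frac{\Pr(F_1')}{2L''\kappa\delta}-\log2 . \tag{A.11}$$

In case (b), take $\delta=\varphi^{-2}$. Since $\Pr(F_1')\ge\eta\delta$, inequality (A.11) fails for small $\kappa$.

In case (c), take $\delta=\log\varphi/(2C_1\varphi^2)$. Now $\Pr(F_1')\ge\eta/2$. The two sides of (A.11) are $(\frac12+o(1))\log\varphi$ and $(\frac23+o(1))\log\varphi$, so it fails again.

In both cases, $n\delta\to\infty$ by Condition 4. Thus the loss exceeds $\kappa\delta$ with probability at least $1/2$ under the prior, and hence for some member of $\mathcal M_n$. ∎

*Proof of Corollary 2.* Put $\beta=(a-b)/(a+b)$. If (4) fails, choose $r\in[1,R]$ with $(1-2\eta)(r-1)/(r+1)=\beta$. Then $\Pi(1,r)^\top$ and $\Pi(r,1)^\top$ are the same multiple of $(b,a)^\top$ and $(a,b)^\top$, respectively. So (3) holds with $(k,l)=(1,2)$, uniform $\alpha$, $\omega=(1,r)$ and $\omega'=(r,1)$. If $r\le\sqrt R$, it also holds with $\alpha\propto(r,1)$, $\omega=(1,r^2)$ and $\omega'=(r,r)$. This second solution is one-sided.

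Conversely, (3) requires
$$d_H\{\Pi(\alpha\circ\omega),\Pi(\alpha\circ\omega')\}=2\log(a/b)=4\operatorname{artanh}\beta .$$
In particular, both entries of $\alpha$ are positive. The matrix $\Pi$ acts on the log-ratio of the two coordinates by
$$\Psi(x)=2\operatorname{artanh}\{(1-2\eta)\tanh(x/2)\}.$$
This function is odd, and its derivative is positive and decreasing in $|x|$. The log-ratios of $\alpha\circ\omega$ and $\alpha\circ\omega'$ differ by at most $2\log R$. Therefore
$$4\operatorname{artanh}\beta\le2\Psi(\log R)=4\operatorname{artanh}\Big\{(1-2\eta)\frac{R-1}{R+1}\Big\},$$
so (4) fails. Theorems 3 and 4 now give the stated rates. ∎
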